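\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Online Markov Decision Processes of Unbounded Size:\\ Optimal Regret and Its Computational Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Markov Decision Processes (MDPs) whose rewards are chosen by an adversary and whose state space is too large to enumerate. Existing efficient algorithms for such problems rely on features or on an optimization oracle. We show that neither is needed. Given only a simulator of the transitions and the past reward functions, our algorithm has regret $O(\tau\sqrt{T\ln|A|})$ against all stationary policies, where $\tau$ is the mixing time, $A$ is the action space, and $T$ is the number of periods. Its running time does not depend on the number of states, and it is polynomial in $T$ for fixed $\tau$ and $|A|$. The regret is minimax optimal, and the degree of the polynomial is optimal to leading order: regret $\epsilon T$ can be reached with $(1/\epsilon)^{\tau(\ln|A|+O(1))}$ operations per period, and order $(1/\epsilon)^{\tau\ln|A|}$ operations are necessary. The main step is a reduction showing that, up to logarithmic factors, changing rewards cost no more computation than planning for one fixed reward.
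\end{abstract}

\section{Introduction}

This paper is about Markov Decision Processes (MDPs) in which the reward function changes arbitrarily from one period to the next. In this \emph{Online MDP problem} \cite{even2009,yu2009}, a decision maker controls a system with fixed dynamics and learns each reward function only after acting. Performance is measured by \emph{regret}, the shortfall in total reward relative to the best stationary policy in hindsight.

A large state space $S$ is no statistical obstacle here, since the regret bound of Even-Dar, Kakade and Mansour \cite{even2009} does not involve $|S|$. The obstacle is computational. Their algorithm updates every state in every period, while the state space of a queueing network or an inventory system is exponentially large.

Rivera Cardoso, Wang and Xu \cite{cardoso2019} therefore sought $\tilde O(\sqrt T)$ regret with computation independent of $|S|$. They approximate occupancy measures by a given set of features. The resulting guarantee covers only the policies that the features represent, and it contains a constant that may grow with $|S|$. Later efficient algorithms also assume a suitable representation or an optimization oracle.

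For a \emph{fixed} reward function there is a classical alternative that needs neither. Sparse sampling \cite{kearns2002} chooses a near-optimal action by simulating forward from the current state, at a cost that does not depend on $|S|$. This suggests two questions. With no structure beyond mixing, how much computation does a given level of regret require? How much of that computation is due to the adversary?

\subsection{Main Results}

We answer the first question to leading order in the exponent. Let $\tau\ge1$ be the mixing time, and let $\epsilon\ge 10\tau\sqrt{\ln|A|/T}$. We give an algorithm with regret at most $3\epsilon T$ against all stationary policies. For fixed $\tau$ and $|A|$, it performs
\[
(1/\epsilon)^{\tau\ln(C|A|)}\cdot\operatorname{polylog}(1/\epsilon)
\]
operations per period in expectation, where $C$ is an absolute constant (Theorem~\ref{thm:main}). The smallest admissible $\epsilon$ gives regret $O(\tau\sqrt{T\ln|A|})$ in time polynomial in $T$. We know of no earlier algorithm that attains $\tilde O(\sqrt T)$ regret in polynomial time on every uniformly mixing MDP, whatever its size.

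Both guarantees are close to the best possible (Theorem~\ref{thm:lower}). Every algorithm has regret $\Omega(\tau\sqrt{T\ln|A|})$ on some instance, and regret $\epsilon T$ requires order $(1/\epsilon)^{\tau\ln|A|}$ operations per period. The optimal exponent is therefore $\tau(\ln|A|+O(1))$. We do not determine the $O(1)$ term, and the constant $C$ given by our proof is large.

The answer to the second question is that the adversary costs only logarithmic factors. Suppose that some method estimates the entropy-regularized values of a static MDP to accuracy $\alpha$ with work $O(\alpha^{-\kappa})$, where $\kappa\ge2$. We convert it into an online algorithm with regret $3\epsilon T$ and work $\tilde O(\epsilon^{-\kappa})$ per period (Theorem~\ref{thm:reduction}). Substituting the estimates directly into a regularized policy would call for accuracy $\epsilon^2$, which squares the work. We instead use them as proposals in a recursive rejection sampler, which removes their error at small expected cost.

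The static method that we supply estimates the value of any $H$-step MDP with work $(C|A|)^H$ times a fixed power of the inverse accuracy (Theorem~\ref{thm:planner}). Up to the constant $C$, this is the cost of searching a deterministic tree.

\subsection{Related Work}

The Online MDP problem originates in \cite{even2009,yu2009}. The algorithm of \cite{even2009} has regret $O(\tau^2\sqrt{T\ln|A|})$, and the analysis in \cite{neu2014} lowers the factor $\tau^2$ to $\tau^{3/2}$. Methods based on occupancy measures \cite{dick2014,cardoso2019} have regret $\tilde O(\sqrt{\tau T\ln(|S||A|)})$, which is preferable to ours when $\ln|S|$ is much smaller than $\tau\ln|A|$. All of these take time polynomial in $|S|$. Recent papers settle the episodic tabular problem even with bandit feedback and unknown transitions \cite{kulkarni2026,li2026,zhang2026}, where the regret must grow with $|S|$.

For large state spaces, \cite{cardoso2019} uses the linear architecture of \cite{abbasi2014}. Another line assumes linear action values or linear dynamics \cite{luo2021}, and has reached $\sqrt T$ regret in polynomial time for linear MDPs \cite{liu2026,kulkarni2026}. When the states are independent over time, an optimization oracle for the policy class suffices \cite{banihashem2026}. The last four papers allow bandit feedback, which we do not, but each needs its structural assumption.

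In static planning with a simulator, sparse sampling \cite{kearns2002} takes time quasi-polynomial in the inverse accuracy. The same paper proves a polynomial lower bound by hiding a reward in a tree, and our computational lower bound adapts that construction. Polynomial upper bounds are known for a bounded number of successor states \cite{grill2016} and for a fixed amount of entropy regularization \cite{grill2019}. Multilevel Monte Carlo \cite{giles2008} gives polynomial bounds for general discounted problems \cite{beck2023,meunier2025} and for nested expectations of fixed depth \cite{syed2023}. Polynomial-time static planning is thus not new. Theorem~\ref{thm:planner} contributes the base $O(|A|)$, which fixes the degree of the polynomial.

Several of our tools are borrowed. The regularizer is the conditional entropy studied in \cite{neu2017}, and the variance argument in the regret analysis is in the spirit of \cite{azar2013}. The closest precursor of our sampler is \cite{grill2019}, which refines a coarse estimate of a smooth Bellman operator by following a single sampled action. Sampling from exponential weights with only unbiased estimates of the exponents appears in \cite{beskos2006,dughmi2017}, and our use of identity \eqref{eq:path} is known as path sampling \cite{gelman1998}. The planner uses the Gumbel representation of regularized control \cite{rust1987} and a tournament of increasing accuracy, as in \cite{feige1994,even2002}.

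\section{Problem Formulation: Online MDP}

Let $S$ be a finite set of states of arbitrary size, let $A$ be a finite set of at least two actions, and let $P(s'\mid s,a)$ be the transition probabilities. Before play begins, an adversary fixes reward functions $r_1,\dots,r_T:S\times A\to[0,1]$.\footnote{An adversary that sees $s_t$ before choosing $r_t$ can force linear regret in the sense of \eqref{eq:regret}. Take two states visited independently and uniformly, and reward only the state that the decision maker does not occupy.} The first state has law $\nu_1$. In period $t$ the decision maker sees $s_t$, picks $a_t$, earns $r_t(s_t,a_t)$, and moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. Let $\Pi$ be the set of all stationary randomized policies, and let $(s^\pi_t,a^\pi_t)$ be a trajectory of $\pi$ started from $\nu_1$. We aim to bound
\begin{equation}\label{eq:regret}
\text{MDP-Regret}(T)\triangleq\sup_{\pi\in\Pi}\E\Big[\sum_{t=1}^Tr_t(s^\pi_t,a^\pi_t)\Big]-\E\Big[\sum_{t=1}^Tr_t(s_t,a_t)\Big].
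\end{equation}

The decision maker reaches the model through two kinds of calls. A \emph{simulator call} at $(s,a)$ returns an independent draw from $P(\cdot\mid s,a)$. A \emph{reward call} in period $t$ returns one number $r_i(s,a)$ with $i<t$. The \emph{work} of an algorithm is the number of calls plus the number of elementary operations (real arithmetic, comparisons, $\exp$, $\ln$, and uniform random draws). Our algorithm treats states as opaque labels and only queries states that it has simulated from $s_t$.

\section{Preliminaries}

For $v:S\to\mathbb R$, write $Pv(s,a)=\sum_{s'}P(s'\mid s,a)v(s')$. A policy $\pi$ has transition matrix $P^\pi$, and $r^\pi(s)=\sum_a\pi(a\mid s)r(s,a)$. The span of a function is $\spn(v)=\max v-\min v$, and $\TV(\nu,\nu')=\frac12\|\nu-\nu'\|_1$. Thus $\langle\nu-\nu',v\rangle\le\TV(\nu,\nu')\spn(v)$. Our only assumption on the dynamics is the mixing condition of \cite{even2009,cardoso2019}.

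\begin{assumption}\label{ass:mixing}
For a known $\tau\ge1$, every $\pi\in\Pi$ and all distributions $\nu,\nu'$ on $S$ satisfy $\TV(\nu P^\pi,\nu'P^\pi)\le e^{-1/\tau}\TV(\nu,\nu')$.
\end{assumption}

Put $\gamma=e^{-1/\tau}$ and $D=1/(1-\gamma)$. Then $\tau\le D\le\tau+1\le2\tau$ and $\spn(P^\pi v)\le\gamma\spn(v)$.

\subsection{The Regularized Bellman Equation}

Fix a \emph{temperature} $\lambda>0$. For $x\in\mathbb R^A$, define the soft maximum and the Gibbs distribution by
\[
\smax(x)=\lambda\ln\Big(\frac1{|A|}\sum_ae^{x_a/\lambda}\Big),\qquad\sigma(x)_a=\frac{e^{x_a/\lambda}}{\sum_be^{x_b/\lambda}}.
\]
We have $\smax(x)\ge\max_ax_a-\lambda\ln|A|$. Since $\sigma$ is the gradient of $\smax$,
\begin{equation}\label{eq:path}
\smax(y)-\smax(x)=\int_0^1\big\langle\sigma(x+u(y-x)),\,y-x\big\rangle\,du.
\end{equation}
In particular, $\smax$ is $1$-Lipschitz in the maximum norm. Also $\sigma(y)\ge e^{-\spn(y-x)/\lambda}\sigma(x)$ coordinatewise, so
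\begin{equation}\label{eq:gibbs}
\TV(\sigma(x),\sigma(y))\le\spn(y-x)/\lambda.
\end{equation}
The regularized Bellman operator for a reward $r$ is $(\B_rv)(s)=\smax\big(r(s,\cdot)+Pv(s,\cdot)\big)$.

\begin{lemma}\label{lem:bellman}
We have $\spn(\B_rv'-\B_rv)\le\gamma\spn(v'-v)$. The equation
\begin{equation}\label{eq:bellman}
g+h=\B_rh
\end{equation}
has a solution $g\in\mathbb R$, $h:S\to\mathbb R$, unique up to adding a constant to $h$. If $0\le r'-r\le c$ and $(g',h')$ solves the equation for $r'$, then $0\le g'-g\le c$ and $\spn(h'-h)\le cD$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:path} at each state gives a policy $\pi$ with $\B_{r'}v'-\B_rv=(r'-r)^\pi+P^\pi(v'-v)$. This proves the contraction, and Banach's theorem on functions modulo constants gives the solution. For $v=h$ and $v'=h'$, the identity reads $g'-g+h'-h=(r'-r)^\pi+P^\pi(h'-h)$. Taking spans bounds $\spn(h'-h)$. Averaging under the stationary law of $\pi$ bounds $g'-g$.
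\end{proof}

The solution for $r=0$ is $(0,0)$, so $\spn(h)\le D$ whenever $0\le r\le1$. We write $Q=r+Ph$.

\section{An Optimal Regret Algorithm for Online MDP}

We first set computation aside and identify the policies that we would like to play. Algorithm~\ref{alg:soft} follows the regularized optimal policy for the rewards seen so far. It is Regularized Follow the Leader (RFTL) over occupancy measures, regularized by the entropy of the action \emph{given the state}. With this regularizer, the action at $s$ can be found by looking forward from $s$.

\begin{algorithm}[htb]
\caption{(\textsc{Soft-RFTL})}\label{alg:soft}
\begin{algorithmic}
\STATE \textbf{input:} temperature $\lambda>0$
\FOR{$t=1,\dots,T$}
\STATE let $(g_t,h_t)$ solve \eqref{eq:bellman} for $\bar r_t=\frac1T\sum_{i<t}r_i$, and let $Q_t=\bar r_t+Ph_t$
\STATE observe $s_t$ and draw $a_t$ from $\pi_t(\cdot\mid s_t)=\sigma(Q_t(s_t,\cdot))$
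\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout the upper bounds, the target accuracy $\epsilon$ and the temperature satisfy
\begin{equation}\label{eq:eps}
10\tau\sqrt{\ln|A|/T}\le\epsilon\le1,\qquad\lambda=\epsilon/\ln|A|.
\end{equation}
If no such $\epsilon$ exists, every algorithm has regret at most $T\le10\tau\sqrt{T\ln|A|}$.

\begin{theorem}\label{thm:regret}
Under Assumption~\ref{ass:mixing} and \eqref{eq:eps}, \textsc{Soft-RFTL} has $\text{MDP-Regret}(T)\le2\epsilon T$ for every reward sequence.
\end{theorem}

\subsection{Proof Idea for Theorem~\ref{thm:regret}}

Let $\eta=1/(\lambda T)$. Subtracting consecutive Bellman equations splits the regret into three main parts: the bias $\lambda T\ln|A|$ of the regularizer, $\eta$ times the variances of the increments of $Q_t$, and $D$ times the total movement of the law of $s_t$. A single variance can be of order $\tau^2$, but its average along the trajectory is $O(\tau)$. The movement is controlled by the same variances, through Pinsker's inequality over windows of about $\tau$ periods. Solving the two inequalities together bounds the regret per period by $\epsilon+O(\eta\tau^2)$. Appendix~\ref{app:regret} gives the proof.

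\section{Online MDPs with Large State Space}

Algorithm~\ref{alg:soft} solves an equation with $|S|$ unknowns, yet all that it needs in period $t$ is one draw from $\pi_t(\cdot\mid s_t)$. This section produces that draw by local simulation.

\subsection{Static Planners}

A \emph{sample} at $(s,a)$ for a reward $r$ is a pair $(\rho,s')$, where $\rho\in[0,1]$ has mean $r(s,a)$ and $s'\sim P(\cdot\mid s,a)$. A sample for $\bar r_t$ takes $O(1)$ work: draw $i$ uniformly from $\{1,\dots,T\}$, and set $\rho=r_i(s,a)$ if $i<t$ and $\rho=0$ otherwise.

\begin{definition}\label{def:planner}
Let $K\ge1$ and $\kappa\ge2$. A $(K,\kappa)$-\emph{planner} for $r$ at temperature $\lambda$ takes two states $s,s'$ and an accuracy $\alpha\in(0,1]$. With expected work at most $K\alpha^{-\kappa}$, it returns a number that is within $\alpha$ of $h(s)-h(s')$ with probability at least $3/4$.
\end{definition}

As a first attempt, one could estimate $Q_t(s_t,\cdot)$ to accuracy $\alpha$ and play the Gibbs distribution of the estimate. By \eqref{eq:gibbs}, the action probabilities are then accurate to order $\alpha/\lambda$. This error need not average out, because the adversary may align $r_t$ with the bias of the planner. Making it of order $\epsilon$ requires $\alpha\approx\epsilon\lambda\approx\epsilon^2$. We will use the planner only at accuracy $\alpha\approx\lambda\approx\epsilon$.

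\subsection{The Local Algorithm}

The first step is to shape the reward. Adding $P\bar h-\bar h$ to $r$ does not change the regularized optimal policy, whatever the function $\bar h$ is. We take $\bar h$ to be essentially the \emph{mean output} of the planner. Its bias then becomes harmless, and the shaped reward can be observed with little noise.

\begin{lemma}\label{lem:shape}
Let $0\le r\le1$ have a $(K,\kappa)$-planner, and normalize $h(s_0)=0$ at a given state $s_0$. Let $\alpha=2^{-L}$ for an integer $L\ge1$, and let $\beta\in(0,1)$. There are a function $\bar h$ with $\|\bar h-h\|_\infty\le\alpha$ and a randomized procedure $F(s,a)$ with expected work $O\big(K\alpha^{-\kappa}\tau^2\ln^4\frac{2\tau}{\alpha\beta}\big)$ whose output can be coupled with a random variable $F^\circ(s,a)$ such that
\begin{enumerate}
\item[(i)] $\Prob\big(F(s,a)\ne F^\circ(s,a)\big)\le\beta$;
\item[(ii)] $|F^\circ(s,a)-(Q(s,a)-h(s))|\le3\alpha$ always;
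\item[(iii)] $|\E F^\circ(s,a)-(r(s,a)+P\bar h(s,a)-\bar h(s))|\le\beta$.
\end{enumerate}
\end{lemma}

After subtracting an estimate of $g$, we regard $F$ as the noisy reward of an $n$-step MDP. Write $\tilde Q_k$ and $\tilde V_k$ for its regularized action values and state values with $k$ steps left. The state values are $O(n\alpha)$. So a single vector $x$ of noisy rewards at $s$ is already within $O(n\alpha)$ of $\tilde Q_k(s,\cdot)$, which we make much smaller than $\lambda$.

Three mutually recursive procedures remove the remaining error.
\begin{itemize}
\item \textsc{Gap} returns a bounded unbiased estimate of $\tilde Q_k(s,a)-x_a$.
\item \textsc{Tilt} proposes an action from $\sigma(x)$ and uses a Poisson number of calls to \textsc{Gap} to accept or reject it. The output has law $\sigma((1-u)x+u\tilde Q_k(s,\cdot))$. Usually no call is made.
\item \textsc{Value} returns an unbiased estimate of $\tilde V_k(s)$ by sampling the integral in \eqref{eq:path}.
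\end{itemize}
Algorithm~\ref{alg:local} states them in full. Every call uses fresh randomness. The parameters are
\begin{equation}\label{eq:params}
\xi=\frac{\epsilon}{3\tau},\quad n=\Big\lceil\tau\ln\frac1\xi\Big\rceil+1,\quad
\frac{\lambda}{96n^2}<\alpha\le\frac{\lambda}{48n^2},\quad\beta=\frac{\xi\lambda}{10n|A|},\quad\Delta=12n\alpha,
\end{equation}
where $\alpha$ is the power of two in the stated range.

\begin{algorithm}[htb]
\caption{(\textsc{Local-RFTL}), period $t$}\label{alg:local}
\begin{algorithmic}
\STATE \textbf{input:} state $s_t$, parameters \eqref{eq:params}, procedure $F$ of Lemma~\ref{lem:shape} for $r=\bar r_t$ and $s_0=s_t$
\STATE $\hat g\leftarrow\smax\big((F(s_t,a))_{a\in A}\big)$; below, $G(s,a)$ denotes a fresh call of $F(s,a)$ minus $\hat g$
\STATE $x\leftarrow(G(s_t,a))_{a\in A}$; play $a_t=\textsc{Tilt}_n(s_t,x,1)$
\medskip
\STATE \textbf{procedure} $\textsc{Tilt}_k(s,x,u)$:
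\REPEAT
\STATE draw $a\sim\sigma(x)$ and $N\sim\text{Poisson}(2u\Delta/\lambda)$
\FOR{$j=1,\dots,N$}
\STATE $d\leftarrow\textsc{Gap}_k(s,a,x)$; veto the proposal with probability $\frac{\Delta-d}{2\Delta}$, clipped to $[0,1]$
\ENDFOR
\UNTIL{the proposal receives no veto}
\STATE \textbf{return} $a$
\medskip
\STATE \textbf{procedure} $\textsc{Gap}_k(s,a,x)$:
\STATE draw $s'\sim P(\cdot\mid s,a)$; \textbf{return} $G(s,a)-x_a+\textsc{Value}_{k-1}(s')$
\medskip
\STATE \textbf{procedure} $\textsc{Value}_k(s)$:
\STATE if $k=0$, \textbf{return} $0$
\STATE $x\leftarrow(G(s,a))_{a\in A}$; draw $u$ uniformly from $[0,1]$; $a\leftarrow\textsc{Tilt}_k(s,x,u)$
\STATE \textbf{return} $\smax(x)+\textsc{Gap}_k(s,a,x)$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Local Algorithm}

Let $\Lambda=\tau\ln(3\tau|A|/\epsilon)$. We begin with the reduction from changing rewards to static planning.

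\begin{theorem}\label{thm:reduction}
Suppose Assumption~\ref{ass:mixing} and \eqref{eq:eps} hold, and a $(K,\kappa)$-planner is available for each $\bar r_t$. Then \textsc{Local-RFTL} has $\text{MDP-Regret}(T)\le3\epsilon T$, and its expected work in each period is
\[
O\Big(K|A|\Lambda^4\big(864\,\Lambda^2\ln|A|/\epsilon\big)^\kappa\Big).
\]
\end{theorem}

The exponent $\kappa$ is preserved exactly. The planner only has to work for the MDP at hand, so it may exploit any structure that is present. If $\kappa$ is a constant, the overhead is polynomial in $\tau$, $|A|$ and $\ln(1/\epsilon)$.

When there is no structure to exploit, we use the following result. Let $U_H=\B_r^H0$ be the $H$-step value function.

\begin{theorem}\label{thm:planner}
There are absolute constants $C_0,C_1$ such that the following hold for every reward $0\le r\le1$, given only samples.
\begin{enumerate}
\item[(a)] In any MDP, mixing or not, for $H\ge1$ and $\delta\in(0,1]$, one can estimate $U_H(s)$ with root mean square error at most $\delta H$ using work at most $(C_0|A|)^H\delta^{-3}$. This includes the case $\lambda=0$, where $\smax$ is the ordinary maximum.
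\item[(b)] Under Assumption~\ref{ass:mixing}, there is a $(K,\kappa)$-planner at every temperature, with $\kappa=\tau\ln(C_1|A|)$ and $K=C_1|A|(4\tau)^\kappa$.
\end{enumerate}
\end{theorem}

Together they give our main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Under Assumption~\ref{ass:mixing} and \eqref{eq:eps}, for every state space and every reward sequence, \textsc{Local-RFTL} with the planner of Theorem~\ref{thm:planner} has $\text{MDP-Regret}(T)\le3\epsilon T$ and expected work per period at most
\[
\big(C\Lambda^3/\epsilon\big)^{\tau\ln(C|A|)}.
\]
In particular, regret $30\tau\sqrt{T\ln|A|}$ is attained with work $T^{\frac\tau2\ln(C|A|)}\operatorname{polylog}(T)$ per period, for fixed $\tau$ and $|A|$.
\end{theorem}

\begin{proof}
Since $\tau\ln|A|\le\Lambda$, Theorems~\ref{thm:reduction} and~\ref{thm:planner}(b) give work $O\big(|A|^2\Lambda^4(3456\Lambda^3/\epsilon)^\kappa\big)$. Now use $|A|^2\le e^{2\kappa}$, $\Lambda^4\le(\Lambda^3)^2$, and $\kappa+2\le\tau\ln(e^2C_1|A|)$.
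\end{proof}

\noindent\textbf{Proof Idea for Theorem~\ref{thm:reduction}.}
If $F$ is replaced by $F^\circ$, the three procedures are exact, by induction on $k$. By mixing, the first action of the $n$-step problem has almost the law $\pi_t(\cdot\mid s_t)$. The delicate point is the size of the recursion. A call to \textsc{Value} is a single rollout of length at most $n$, and each of its steps starts at most $1/n$ further rollouts in expectation. The expected size therefore grows by a factor of at most $(1+1/n)^n\le e$ over that of one rollout. See Appendix~\ref{app:reduction}.

\medskip\noindent\textbf{Proof Idea for Theorem~\ref{thm:planner}.}
We maintain the invariant that accuracy $\delta$ costs a multiple of $\delta^{-3}$. An expectation over next states raises that multiple by a constant factor, because a multilevel estimator evaluates most sampled states coarsely. A maximum over actions raises it by a factor $O(|A|)$, because a tournament eliminates most actions before high accuracy is needed. Neither step changes the exponent $3$. See Appendix~\ref{app:planner}.

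\section{Lower Bounds}

An \emph{instance} consists of an MDP that satisfies Assumption~\ref{ass:mixing}, with any number of states, and a reward sequence.

\begin{theorem}\label{thm:lower}
Fix $\tau\ge1$ and $|A|\ge2$. The following hold even if the algorithm knows $P$ completely.
\begin{enumerate}
\item[(a)] If $T\ge100\tau^2\ln|A|$, every algorithm has regret at least $c\,\tau\sqrt{T\ln|A|}$ on some instance, where $c>0$ is an absolute constant.
\item[(b)] Let $\epsilon\le1/150$ and $T\ge2\tau\ln(1/\epsilon)$. Suppose an algorithm has regret at most $\epsilon T$ on every instance. Then on some instance with $r_1=\dots=r_T$, its expected number of reward calls, averaged over the $T$ periods, is at least
\[
\frac1{384\tau}\Big(\frac1{150\epsilon}\Big)^{\tau\ln|A|}.
\]
\end{enumerate}
\end{theorem}

Part (b) shows that the degree of the polynomial in Theorem~\ref{thm:main} must grow with $\tau\ln|A|$. It bounds the total number of calls, so preprocessing and the reuse of earlier computation do not help. For regret $O(\sqrt T)$, the best exponent of $T$ in the work per period lies between $\frac\tau2\ln|A|$ and $\frac\tau2\ln(C|A|)$. Appendix~\ref{app:lower} contains the proof.

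\section{Conclusion}

In a uniformly mixing MDP with adversarial rewards, a simulator suffices for the minimax regret $O(\tau\sqrt{T\ln|A|})$ against all stationary policies. For fixed $\tau$ and $|A|$, the running time is polynomial in $T$ and independent of the number of states. More generally, regret $\epsilon T$ costs $(1/\epsilon)^{\tau(\ln|A|+O(1))}$ operations per period. Features or other structure are needed only to lower this exponent.

We leave open whether the $O(1)$ term can be removed. By Theorem~\ref{thm:reduction}, any improvement in the exponent of static planning carries over to changing rewards.

\begin{thebibliography}{99}\small
\bibitem{abbasi2014} Y.~Abbasi-Yadkori, P.~Bartlett, and A.~Malek. Linear programming for large-scale Markov decision problems. In \emph{ICML}, 2014.
\bibitem{azar2013} M.~G. Azar, R.~Munos, and H.~Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 2013.
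\bibitem{banihashem2026} K.~Banihashem and M.~Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
\bibitem{beck2023} C.~Beck, A.~Jentzen, K.~Kleinberg, and T.~Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv preprint, 2023.
\bibitem{beskos2006} A.~Beskos, O.~Papaspiliopoulos, and G.~Roberts. Retrospective exact simulation of diffusion sample paths with applications. \emph{Bernoulli}, 2006.
\bibitem{dick2014} T.~Dick, A.~Gy\"orgy, and C.~Szepesv\'ari. Online learning in Markov decision processes with changing cost sequences. In \emph{ICML}, 2014.
\bibitem{dughmi2017} S.~Dughmi, J.~Hartline, R.~Kleinberg, and R.~Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In \emph{STOC}, 2017.
\bibitem{even2009} E.~Even-Dar, S.~Kakade, and Y.~Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 2009.
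\bibitem{even2002} E.~Even-Dar, S.~Mannor, and Y.~Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In \emph{COLT}, 2002.
\bibitem{feige1994} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with noisy information. \emph{SIAM Journal on Computing}, 1994.
\bibitem{gelman1998} A.~Gelman and X.-L. Meng. Simulating normalizing constants: From importance sampling to bridge sampling to path sampling. \emph{Statistical Science}, 1998.
\bibitem{giles2008} M.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.
\bibitem{grill2019} J.-B. Grill, O.~Darwiche Domingues, P.~M\'enard, R.~Munos, and M.~Valko. Planning in entropy-regularized Markov decision processes and games. In \emph{NeurIPS}, 2019.
\bibitem{grill2016} J.-B. Grill, M.~Valko, and R.~Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. In \emph{NeurIPS}, 2016.
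\bibitem{kearns2002} M.~Kearns, Y.~Mansour, and A.~Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 2002.
\bibitem{kulkarni2026} A.~Kulkarni, K.~Nguyen, W.~Chang, and Y.~Dai. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.
\bibitem{li2026} M.~Li and T.~Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
\bibitem{liu2026} H.~Liu, C.-Y. Wei, and H.~Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
\bibitem{luo2021} H.~Luo, C.-Y. Wei, and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. In \emph{NeurIPS}, 2021.
\bibitem{meunier2025} M.~Meunier, C.~Reisinger, and Y.~Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv preprint, 2025.
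\bibitem{neu2014} G.~Neu, A.~Gy\"orgy, C.~Szepesv\'ari, and A.~Antos. Online Markov decision processes under bandit feedback. \emph{IEEE Transactions on Automatic Control}, 2014.
\bibitem{neu2017} G.~Neu, A.~Jonsson, and V.~G\'omez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
\bibitem{cardoso2019} A.~Rivera Cardoso, H.~Wang, and H.~Xu. Large scale Markov decision processes with changing rewards. arXiv preprint, 2019.
\bibitem{rust1987} J.~Rust. Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. \emph{Econometrica}, 1987.
\bibitem{syed2023} Y.~Syed and G.~Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In \emph{ICML}, 2023.
\bibitem{yu2009} J.~Y. Yu, S.~Mannor, and N.~Shimkin. Markov decision processes with arbitrary reward processes. \emph{Mathematics of Operations Research}, 2009.
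\bibitem{zhang2026} M.~Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
\end{thebibliography}

\newpage
\appendix

\section{Regret Analysis of Soft-RFTL: Proof of Theorem~\ref{thm:regret}}\label{app:regret}

Let $\eta=1/(\lambda T)$. From \eqref{eq:eps} and $1\le D\le2\tau$,
\begin{equation}\label{eq:small}
\eta D\le\eta D^2\le\epsilon/25,\qquad D^2/T\le\epsilon/17.
\end{equation}
Define $g_t,h_t,Q_t,\pi_t$ also for $t=T+1$, and let $\nu_t$ be the law of $s_t$. Consider the rescaled increments
\[
c_t=T(g_{t+1}-g_t),\qquad\phi_t=T(h_{t+1}-h_t),\qquad q_t=T(Q_{t+1}-Q_t)=r_t+P\phi_t.
\]
By Lemma~\ref{lem:bellman}, $c_t\in[0,1]$. The same lemma lets us choose the additive constants of $h_2,h_3,\dots$ in turn so that $0\le\phi_t\le D$. Then $0\le q_t\le2D$. Let $v_t(s)$ and $w_t(s)$ be the mean and the variance of $q_t(s,\cdot)$ under $\pi_t(\cdot\mid s)$.

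Subtracting the Bellman equations of periods $t+1$ and $t$ gives
\begin{equation}\label{eq:increment}
c_t+\phi_t(s)=v_t(s)+b_t(s),\qquad b_t(s)\triangleq\frac1\eta\ln\sum_a\pi_t(a\mid s)e^{\eta(q_t(s,a)-v_t(s))}.
\end{equation}
We have $\pi_{t+1}\propto\pi_te^{\eta q_t}$, and $e^z\le1+z+z^2$ for $z\le1$. Hence
\begin{equation}\label{eq:kl}
\KL\big(\pi_t(\cdot\mid s)\,\|\,\pi_{t+1}(\cdot\mid s)\big)=\eta b_t(s),\qquad0\le b_t(s)\le\eta w_t(s).
\end{equation}
Set $W_t=\langle\nu_t,w_t\rangle$ and $X_t=\TV(\nu_t,\nu_{t+1})$. Let $W$ and $X$ be their averages over $t=1,\dots,T$. We first express the regret in these two quantities.

\begin{lemma}\label{lem:decomp}
$\text{MDP-Regret}(T)\le D+T(\epsilon+\eta W+DX)$.
\end{lemma}

\begin{proof}
Let $\mu^\pi$ be the stationary state-action law of $\pi\in\Pi$. The law of $(s^\pi_t,a^\pi_t)$ is within $\gamma^{t-1}$ of $\mu^\pi$ in total variation, so $\pi$ earns at most $T\langle\mu^\pi,\bar r_{T+1}\rangle+D$. For all $(s,a)$, we have $g_{T+1}+h_{T+1}(s)\ge Q_{T+1}(s,a)-\lambda\ln|A|$. Averaging under $\mu^\pi$ cancels $h_{T+1}$ and gives $g_{T+1}\ge\langle\mu^\pi,\bar r_{T+1}\rangle-\epsilon$.

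For the algorithm, \eqref{eq:increment} and \eqref{eq:kl} give
\begin{align*}
\E[r_t(s_t,a_t)]&=\langle\nu_t,v_t\rangle-\langle\nu_{t+1},\phi_t\rangle\\
&=c_t-\langle\nu_t,b_t\rangle+\langle\nu_t-\nu_{t+1},\phi_t\rangle\ \ge\ c_t-\eta W_t-DX_t.
\end{align*}
Since $g_1=0$, we have $\sum_tc_t=Tg_{T+1}$. Summing over $t$ proves the lemma.
\end{proof}

The next two lemmas bound each of $W$ and $X$ by the other.

\begin{lemma}\label{lem:variance}
$W\le2D^2X+6D$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $q_t^2\le(P\phi_t)^2+2D+1\le P(\phi_t^2)+3D$. By \eqref{eq:increment},
\[
v_t^2\ge\phi_t^2+2\phi_t(c_t-b_t)\ge\phi_t^2-2D\eta w_t.
\]
Therefore
\begin{align*}
W_t=\E[q_t(s_t,a_t)^2]-\langle\nu_t,v_t^2\rangle
&\le\langle\nu_{t+1}-\nu_t,\phi_t^2\rangle+3D+2D\eta W_t\\
&\le D^2X_t+3D+W_t/2.
\end{align*}
Rearrange and average over $t$.
\end{proof}

\begin{lemma}\label{lem:drift}
$X\le2D/T+X/e+\eta\sqrt{DW}$.
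\end{lemma}

\begin{proof}
Let $m=\lceil\tau\rceil\le2D$, and fix $t\le T-m$. Start two trajectories from $\nu_t$. The first uses $\pi_t,\dots,\pi_{t+m-1}$ and ends with law $\nu_{t+m}$. The second uses $\pi_{t+1},\dots,\pi_{t+m}$ and ends with some law $\nu'$. By the chain rule and \eqref{eq:kl},
\[
\KL(\nu_{t+m}\,\|\,\nu')\le\eta^2\sum_{k=t}^{t+m-1}W_k.
\]
The second sequence of policies maps $\nu_{t+1}$ to $\nu_{t+m+1}$, so $\TV(\nu',\nu_{t+m+1})\le\gamma^mX_t\le X_t/e$. Pinsker's inequality now gives
\[
X_{t+m}\le X_t/e+\eta\Big(\frac12\sum_{k=t}^{t+m-1}W_k\Big)^{1/2}.
\]
Sum over $t$, bound $X_1,\dots,X_m$ by $1$, and apply the Cauchy--Schwarz inequality. The result is $X\le m/T+X/e+\eta\sqrt{mW/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
By Lemma~\ref{lem:variance},
\[
\eta\sqrt{DW}\le\eta\sqrt{2D^3X}+\sqrt6\,\eta D\le X/8+4\eta^2D^3+\sqrt6\,\eta D.
\]
Since $1/e+1/8<1/2$, Lemma~\ref{lem:drift} yields $X\le4D/T+8\eta^2D^3+5\eta D$. Lemma~\ref{lem:variance} also gives $\eta W\le DX/2+6\eta D$. Substituting into Lemma~\ref{lem:decomp} and using \eqref{eq:small},
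\[
\frac{\text{MDP-Regret}(T)}T\le\epsilon+\frac{7D^2}T+\frac{27}2\eta D^2+12(\eta D^2)^2\le\Big(1+\frac7{17}+\frac{27}{50}+\frac{12}{625}\Big)\epsilon\le2\epsilon.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}

We first construct the shaped reward.

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Let $M=\lceil18D^2(L+1)\ln(24D/\beta)\rceil$. For $0\le l\le L$, let $\hat h_l(s)$ be the median of independent runs of the planner on $(s,s_0)$ at accuracy $2^{-l}$. With $O(\ln(M4^L/\beta))$ runs, we can ensure that
\[
\Prob\big(|\hat h_l(s)-h(s)|>2^{-l}\big)\le\beta/(6M4^L).
\]
From a fresh sample $(\rho,s')$ at $(s,a)$, form
\[
Y_0=\rho+\hat h_0(s'),\qquad Y_l=\hat h_l(s')-\hat h_{l-1}(s')\quad(1\le l\le L).
\]
For each $l$, average $M4^{L-l}$ independent copies of $Y_l$. Let $Z$ be the sum of these $L+1$ averages, and return $F(s,a)=Z-\hat h_L(s)$. Since $\kappa\ge2$, we have $4^{L-l}2^{l\kappa}\le\alpha^{-\kappa}$. The expected work is thus $O\big(K\alpha^{-\kappa}M(L+1)\ln(M4^L/\beta)\big)$, which is within the stated bound.

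For the analysis, let $\hat h'_l(\cdot)$ be $\hat h_l(\cdot)$ clipped to within $2^{-l}$ of $h(\cdot)$, and define $\bar h(\cdot)=\E\hat h'_L(\cdot)$. Then $\|\bar h-h\|_\infty\le\alpha$. Let $Z'$ be computed like $Z$ from the clipped values. The expectations telescope, so $\E Z'=r(s,a)+P\bar h(s,a)$.

After clipping, $Y_0$ lies in a fixed interval of length $D+3$, and $|Y_l|\le3\cdot2^{-l}$ for $l\ge1$. So each $Y_l$ lies in a fixed interval of length $6D2^{-l}$. Hoeffding's inequality gives
\[
\Prob(|Z'-\E Z'|>\alpha)\le2\exp\Big(-\frac{2M}{36D^2(L+1)}\Big)\le\frac\beta{12D}.
\]
Let $Z^\circ$ be $Z'$ clipped to within $\alpha$ of $\E Z'$, and set $F^\circ(s,a)=Z^\circ-\hat h'_L(s)$.

The procedure computes at most $3M4^L$ medians, so a union bound gives (i). Property (ii) follows from $|Z^\circ-Q(s,a)|\le2\alpha$ and $|\hat h'_L(s)-h(s)|\le\alpha$. Finally, $Z'$ lies in an interval of length $12D$, so $|\E Z^\circ-\E Z'|\le\beta$. This gives (iii).
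\end{proof}

Now fix a period $t$ and a state $s_t$, and write $r,g,h,Q$ for $\bar r_t,g_t,h_t,Q_t$, with $h(s_t)=0$. The \emph{ideal run} of Algorithm~\ref{alg:local} is the run in which every call of $F$ returns $F^\circ$. The next bound does not depend on the values that $F$ returns.

\begin{lemma}\label{lem:calls}
In both the actual and the ideal run, the expected number of calls to $F$ is at most $5|A|$.
\end{lemma}

\begin{proof}
Let $\theta=2\Delta/\lambda$. By \eqref{eq:params}, $\theta\le1/(2n)$. Let $N_k$ be the supremum, over inputs, of the expected number of calls to $F$ made by $\textsc{Gap}_k$.

Given the inputs of $\textsc{Tilt}_k$, its trials are independent and identically distributed. A trial succeeds whenever $N=0$, which has probability at least $e^{-\theta}$. It makes at most $\theta N_k$ calls in expectation. By Wald's identity, $\textsc{Tilt}_k$ makes at most $\theta e^\theta N_k\le N_k/n$ calls in expectation. Hence
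\[
N_1=1,\qquad N_{k+1}\le1+|A|+(1+1/n)N_k.
\]
It follows that $N_n\le(|A|+1)(e-1)n\le3|A|n$. The whole period makes at most $2|A|+N_n/n\le5|A|$ calls in expectation.
\end{proof}

We turn to correctness. By \eqref{eq:bellman}, $\smax(Q(s,\cdot)-h(s))=g$ at every state. In the ideal run, Lemma~\ref{lem:shape}(ii) therefore gives $|\hat g-g|\le3\alpha$. It also shows that every vector $x=(G(s,a))_a$ and every further call $G(s,a)$ satisfy
\begin{equation}\label{eq:anchor}
|\smax(x)|\le6\alpha,\qquad|G(s,a)-x_a|\le6\alpha.
\end{equation}
Condition on $\hat g$, and define
\[
f=\E F^\circ-\hat g,\qquad\tilde V_0=0,\qquad\tilde Q_k=f+P\tilde V_{k-1},\qquad\tilde V_k(s)=\smax(\tilde Q_k(s,\cdot)).
\]

\begin{lemma}\label{lem:exact}
In the ideal run, the following hold for $1\le k\le n$, every state $s$, every $u\in[0,1]$, and every possible value $x$ of $(G(s,a))_a$.
\begin{enumerate}
\item[(i)] $\textsc{Gap}_k(s,a,x)$ has mean $\tilde Q_k(s,a)-x_a$ and absolute value at most $(12k-6)\alpha$.
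\item[(ii)] $\textsc{Tilt}_k(s,x,u)$ has law $\sigma\big(x+u(\tilde Q_k(s,\cdot)-x)\big)$.
\item[(iii)] $\textsc{Value}_k(s)$ has mean $\tilde V_k(s)$ and absolute value at most $12k\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (iii) holds for $k=0$. Assume it for $k-1$. Then (i) follows from \eqref{eq:anchor} and the definition of $\tilde Q_k$.

For (ii), write $d_a=\tilde Q_k(s,a)-x_a$. By (i), the outputs of $\textsc{Gap}_k$ lie in $[-\Delta,\Delta]$, so no veto probability is clipped. Each of the $N$ tests vetoes the proposal $a$ independently with probability $(\Delta-d_a)/(2\Delta)$. The number of vetoes is therefore Poisson with mean $u(\Delta-d_a)/\lambda$. So a trial proposes and accepts $a$ with probability
\[
\sigma(x)_a\,e^{ud_a/\lambda}\,e^{-u\Delta/\lambda}.
\]
As a function of $a$, this is proportional to $e^{(x_a+ud_a)/\lambda}$, which proves (ii).

For (iii), condition on the vector $x$ drawn by $\textsc{Value}_k$. Its final call to $\textsc{Gap}_k$ uses fresh randomness. By (i), (ii) and \eqref{eq:path}, the conditional mean of the output is
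\[
\smax(x)+\int_0^1\langle\sigma(x+ud),d\rangle\,du=\smax(x+d)=\tilde V_k(s).
\]
The bound on the absolute value follows from (i) and \eqref{eq:anchor}.
\end{proof}

It remains to compare the $n$-step shaped problem with the original one.

\begin{lemma}\label{lem:law}
Given $s_t$, the action played by \textsc{Local-RFTL} is within $\xi$ of $\pi_t(\cdot\mid s_t)$ in total variation.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exact}(ii), given $\hat g$, the ideal run plays $\sigma(\tilde Q_n(s_t,\cdot))$. Define $Q^*_k$ like $\tilde Q_k$, with $f$ replaced by $f^*=r+P\bar h-\bar h-\hat g$. Lemma~\ref{lem:shape}(iii) gives $\|f-f^*\|_\infty\le\beta$, so $\|\tilde Q_n-Q^*_n\|_\infty\le n\beta$. By induction on $k$, the shaping terms cancel:
\[
Q^*_k(s,a)=r(s,a)+P(\B_r^{k-1}\bar h)(s,a)-\bar h(s)-k\hat g.
\]
Since $\B_r^{n-1}h$ differs from $h$ by a constant, Lemma~\ref{lem:bellman} gives $\spn(\B_r^{n-1}\bar h-h)\le2\alpha\gamma^{n-1}\le2\alpha\xi$. Consequently
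\[
\spn\big(\tilde Q_n(s_t,\cdot)-Q(s_t,\cdot)\big)\le2\alpha\xi+2n\beta
\]
for every value of $\hat g$.

By Lemmas~\ref{lem:shape}(i) and~\ref{lem:calls}, the actual and ideal runs can be coupled to agree except with probability $5|A|\beta$. Using \eqref{eq:gibbs}, together with $n\ge3$ and $\lambda\le1/\ln2$, the total variation distance is at most
\[
\frac{2\alpha\xi+2n\beta}\lambda+5|A|\beta\le\frac\xi{24}+\frac\xi{10}+\frac\xi4\le\xi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Each period uses fresh randomness, so \textsc{Local-RFTL} follows a deterministic sequence of policies $\pi'_t\in\Pi$. By Lemma~\ref{lem:law}, $\pi'_t$ is within $\xi$ of $\pi_t$ at every state. Let $\nu'_t$ and $\nu_t$ be the state laws under the two sequences. Assumption~\ref{ass:mixing} gives
\[
\TV(\nu'_{t+1},\nu_{t+1})\le\xi+\gamma\TV(\nu'_t,\nu_t),
\]
so $\TV(\nu'_t,\nu_t)\le D\xi$ for all $t$. The expected rewards of the two algorithms thus differ by at most $(D+1)\xi\le\epsilon$ per period. Theorem~\ref{thm:regret} now bounds the regret by $3\epsilon T$.

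For the work, $n\le3\Lambda$, so $1/\alpha\le864\Lambda^2\ln|A|/\epsilon$. Both $1/\alpha$ and $1/\beta$ are at most a fixed power of $3\tau|A|/\epsilon$, so $\tau^2\ln^4\frac{2\tau}{\alpha\beta}=O(\Lambda^4)$. Outside $F$, the algorithm performs $O(1)$ operations in expectation per call to $F$. Lemmas~\ref{lem:shape} and~\ref{lem:calls} give the stated bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:planner}}\label{app:planner}

We first replace the soft maximum by an ordinary one. Let $(Z_a)_{a\in A}$ be independent standard Gumbel variables, and call $z=(\lambda(Z_a-\max_bZ_b))_{a\in A}$ a \emph{shock}. For $\lambda>0$, the variable $\max_a(x_a/\lambda+Z_a)$ is a standard Gumbel variable shifted by $\ln\sum_ae^{x_a/\lambda}$. Subtracting the case $x=0$ gives
\[
\E\max_a(x_a+z_a)=\smax(x).
\]
This also holds for $\lambda=0$, where $z=0$. Define $m_0=0$ and, for $1\le k\le H$,
\[
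J_k=r+PU_{k-1},\qquad m_k(s,z)=\max_a\big(J_k(s,a)+z_a\big).
\]
Then $U_k(s)=\E m_k(s,z)$. Since $\max_az_a=0$, we have $0\le m_k\le H$.

We define a procedure $\textsc{Mean}_k$ that estimates $J_k$ and a procedure $\textsc{Max}_k$ that estimates $m_k$. Each takes an accuracy $\delta\in(0,1]$ and uses fresh randomness. By convention, $\textsc{Max}_k$ returns $0$ if $k=0$ or $\delta=1$.

\medskip\noindent\textbf{Procedure $\textsc{Mean}_k(s,a,\delta)$.}
Let $L=\lceil\log_2(2/\delta)\rceil$. From a fresh sample $(\rho,s')$ at $(s,a)$ and a fresh shock $z$, form
\[
Y_0=\rho,\qquad Y_l=\textsc{Max}_{k-1}(s',z,2^{-l})-\textsc{Max}_{k-1}(s',z,2^{-l+1})\quad(1\le l\le L).
\]
No shock is needed when $k=1$. For each $l$, average $9\cdot6^{L-l}$ independent copies of $Y_l$. Return the sum of these averages.

\medskip\noindent\textbf{Procedure $\textsc{Max}_k(s,z,\delta)$.}
Place the actions in a fixed knockout bracket with $\lceil\log_2|A|\rceil$ rounds, giving byes where necessary. In round $j=0,1,\dots$, each surviving action $a$ receives the fresh score
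\[
\textsc{Mean}_k(s,a,\delta_j)+z_a,\qquad\delta_j=\frac\delta{13}\Big(\frac56\Big)^j,
\]
and the higher score in each match advances. For the overall winner $\hat a$, return a fresh value of $\textsc{Mean}_k(s,\hat a,\delta/13)+z_{\hat a}$.

\begin{lemma}\label{lem:rmse}
For all inputs with $k\le H$, both procedures have root mean square error at most $\delta H$.
\end{lemma}

\begin{proof}
The claim is immediate for $\textsc{Max}_0$, and for $\textsc{Max}_k$ with $\delta=1$. Assume it for $\textsc{Max}_{k-1}$.

The expectations in $\textsc{Mean}_k$ telescope to $r(s,a)+\E\,\textsc{Max}_{k-1}(s',z,2^{-L})$, so its bias is at most $H2^{-L}$. For $l\ge1$, the two terms of $Y_l$ estimate the same number $m_{k-1}(s',z)$. Hence $\E Y_l^2\le9H^24^{-l}$, which also holds for $l=0$. The variance of the output is at most
\[
\sum_{l=0}^L\frac{9H^24^{-l}}{9\cdot6^{L-l}}=H^24^{-L}\sum_{l=0}^L\Big(\frac23\Big)^{L-l}\le3H^24^{-L}.
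\]
So the mean square error is at most $4H^24^{-L}\le\delta^2H^2$.

For $\textsc{Max}_k$, call $J_k(s,a)+z_a$ the true score of $a$, and let $a^*$ maximize it. Follow the path of the bracket from $a^*$ to the final. In round $j$, the true score of the survivor on this path drops by at most the sum of the absolute errors of the two scores in its match. Given the earlier rounds, each error has root mean square at most $\delta_jH$. By Minkowski's inequality, the root mean square error of the output is at most
\[
2H\sum_{j\ge0}\delta_j+\frac{\delta H}{13}=\delta H.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planner}]
(a) Suppose $\textsc{Max}_{k-1}$ has work at most $b\,\delta^{-3}$ for every $\delta$, where $b\ge|A|$. Since $2^L<4/\delta$, the work of $\textsc{Mean}_k$ is
\[
O\Big(\sum_{l=0}^L6^{L-l}\,8^l\,b\Big)=O(8^Lb)=O(b\,\delta^{-3}).
\]
For $k=1$, the same sum gives work $O(\delta^{-3})$.

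Next suppose $\textsc{Mean}_k$ has work at most $b'\delta^{-3}$. At most $2|A|2^{-j}$ actions enter round $j$, and $(6/5)^3<2$. So the work of $\textsc{Max}_k$ is
\[
O\Big(|A|\,b'\delta^{-3}\sum_{j\ge0}2^{-j}(6/5)^{3j}\Big)=O(|A|\,b'\delta^{-3}).
\]
All the implied constants are absolute. By induction, for $k\ge1$, $\textsc{Max}_k$ has work at most $(c|A|)^k\delta^{-3}$ for an absolute constant $c$.

To estimate $U_H(s)=\E m_H(s,z)$, run $\textsc{Mean}_{H+1}$ with every sample replaced by $(0,s)$. The bounds above for \textsc{Mean} use only the guarantees of $\textsc{Max}_H$, so they apply unchanged. This proves (a).

(b) Let $H=\lceil\tau\ln(4\tau/\alpha)\rceil$. By Lemma~\ref{lem:bellman}, $\spn(U_H-h)\le\gamma^HD\le\alpha/2$. Estimate $U_H(s)$ and $U_H(s')$ by (a) with $\delta=\alpha/(8H)$, and return the difference. Its root mean square error as an estimate of $U_H(s)-U_H(s')$ is at most $\alpha/4$. By Markov's inequality, this error exceeds $\alpha/2$ with probability at most $1/4$.

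Since $H\le2^H$ and $1/\alpha\le e^H$, the work is at most
\[
(C_1|A|)^H\le C_1|A|\,(4\tau/\alpha)^{\tau\ln(C_1|A|)}
\]
for a suitable absolute constant $C_1\ge e^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In both constructions, every transition is a \emph{restart} with probability $1-\gamma$, independently of everything else. A restart draws the next state from $\nu_1$. This ensures Assumption~\ref{ass:mixing}, so we only describe the transitions that occur without a restart. We choose the rewards at random before play and bound the expected regret from below.

\begin{proof}[Proof of part (a)]
Let $m=\lceil\tau\rceil\le2\tau$ and $d=m\lfloor\log_2|A|\rfloor$. The law $\nu_1$ is concentrated on a single root. The first $m$ actions after the root spell a word $w\in A^m$, which the state records. The system then makes $m$ forced moves to a leaf labelled $w$, where it stays until the next restart. Fix a surjection $\chi:A^m\to\{-1,1\}^d$.

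Divide time into blocks of $m$ periods, and let $k=\lfloor(T/m-2)/d\rfloor$. The condition on $T$ implies $T\ge4md$, and so $k\ge T/(4md)$. Skip the first two blocks, and assign $k$ of the later complete blocks to each coordinate $j\le d$. Give each assigned block $b$ an independent uniform sign $\zeta_b$. During a block $b$ assigned to $j$, the reward at leaf $w$ is $(1+\zeta_b\chi_j(w))/2$. All other rewards are $1/2$.

If the decision maker is at a leaf in period $t$, its word was completed by period $t-m-1$, before the current block began. The word and the restarts are independent of the sign of that block. So the expected reward of the decision maker is exactly $1/2$ in every period.

The stationary policy that spells $w$ is at its leaf with probability $\gamma^{2m}\ge e^{-4}$ in each period after the first two blocks. Choose $w$ so that each $\chi_j(w)$ agrees with the sign of the sum of the $\zeta_b$ assigned to $j$. A sum of $k$ uniform signs has expected absolute value at least $\sqrt{k/3}$, by H\"older's inequality applied to its second and fourth moments. The expected regret is therefore at least
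\[
\tfrac12e^{-4}\,md\sqrt{k/3}=\Omega(\sqrt{mdT})=\Omega\big(\tau\sqrt{T\ln|A|}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Set
\[
H=\Big\lfloor\tau\ln\frac1{50\epsilon}\Big\rfloor\ge1,\qquad N=\frac{|A|^H}{192D},\qquad M=\lceil8T(N+1)\rceil.
\]
The state space consists of $M$ disjoint complete $|A|$-ary trees of depth $H$, and $\nu_1$ is uniform on their roots. An action moves to the corresponding child, and leaves are absorbing. In each tree one leaf is marked, uniformly and independently. In every period the reward is $1$ at marked leaves and $0$ elsewhere. Suppose that the algorithm makes at most $NT$ reward calls in expectation on each such instance. We show that its regret exceeds $\epsilon T$.

Let $E_t$ be the event that $s_t$ is a root, so that $\Prob(E_t)\ge1/D$. Let $p_t$ be the probability, given $E_t$, that $a_t$ leads away from the marked leaf. An excursion that starts in period $t$ spends $\ell_t=\sum_{j=H}^{T-t}\gamma^j$ periods at a leaf in expectation, whatever the actions are. Comparing with the policy that always heads for the marked leaf, the expected regret is at least $\sum_t\Prob(E_t)\ell_tp_t$. Since $T/2\ge H+\tau$, we have $\ell_t\ge D\gamma^H/2$ for $t\le T/2$. Thus the expected regret is at least
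\begin{equation}\label{eq:lower}
\frac{\gamma^H}2\sum_{t\le T/2}p_t.
\end{equation}

Given $E_t$, the current tree is uniform and independent of the past. The probability that it was visited or queried earlier is at most $(T+NT)/M\le1/8$. If it was not, its marked leaf is still uniform given the past. Let $N_t$ be the number of reward calls made between seeing $s_t$ and playing $a_t$.

Consider a modified run in which all calls to this new tree are answered by $0$, and which is stopped if it attempts more than $|A|^H/8$ calls in period $t$. This run is independent of the marked leaf. It queries that leaf with probability at most $1/8$, and it moves toward that leaf with probability at most $1/|A|\le1/2$. Until it queries the marked leaf or is stopped, it agrees with the actual run. Therefore
\[
p_t\ge1-\frac18-\frac18-\frac12-\Prob\big(N_t>|A|^H/8\mid E_t\big)\ge\frac14-\frac{8D\,\E N_t}{|A|^H}.
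\]
Using $\sum_t\E N_t\le NT$ and $\lfloor T/2\rfloor\ge T/3$, the quantity \eqref{eq:lower} is at least
\[
\frac{\gamma^H}2\Big(\frac T{12}-\frac T{24}\Big)\ge\frac{50\epsilon T}{48}>\epsilon T.
\]

An algorithm with regret at most $\epsilon T$ must therefore make more than $NT$ calls in expectation on some instance. Finally, $D\le2\tau$ and
\[
|A|^H\ge|A|^{-1}(50\epsilon)^{-\tau\ln|A|}\ge(150\epsilon)^{-\tau\ln|A|},
\]
which gives the stated bound.
\end{proof}

\end{document}
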